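# Maximal Separation Capacity of Scattering Networks on Low-Dimensional Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest separation capacity that a pooling-free scattering network with nonlinearity $z\mapsto z^d$ can reach on a given rectifiable dataset. For $s$-sparse signals and depth $N$, the maximum is $4\sum_{n=0}^N\binom{s-1+d^n}{s-1}$. Almost every frame with $d^{s-1}$ propagating filters attains it at all depths, and no frame with fewer does. For an arbitrary rectifiable set, almost every frame with $L\geq2$ propagating filters has capacity of order $\min\{L,d^r\}^N$, where $r\geq1$ is an algebraic dimension of the set. The ratio of this capacity to the maximum tends to one if $L\geq2d^r+2$. Under a transversality condition, $L\geq d^r+1$ suffices, and this threshold is sharp.

## 1 Introduction

The number of labelings that a linear classifier can realize depends on how many of its features remain independent on the data. A scattering network [11, 12] produces exponentially many features as its depth grows, but on a low-dimensional dataset many of them may be redundant. Cover's separation capacity [5] measures this effect.

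Häberle and Bölcskei developed the theory of separation capacity for scattering networks [2] and for low-dimensional data [3]. In [1], they ask which filters maximize the capacity on a given rectifiable set, for networks with a monomial nonlinearity, no pooling, and the same filters in every layer. They treat sparse signals and polynomially parametrized sets. Their upper bounds [1, Theorems 3.3 and 3.7] add up the contributions of the individual nodes. Their lower bounds [1, Theorems 3.5 and 3.8] concern the first layer. For $L$ filters of full spectral support and depth $N$, this leaves a gap between a constant and a quantity of order $L^N$.

We make two contributions. First, we solve the maximization problem for sparse signals (Theorem 3.6). We find the exact maximum at every depth, and the exact number of filters needed to attain it at all depths. The dictionary need not satisfy a restricted isometry condition. Second, we treat rectifiable sets without any polynomial parametrization (Theorem 3.10). We identify the maximum, determine the order of growth for every $L\geq2$, and show that asymptotic optimality needs a number of filters that depends only on $d$ and the algebraic dimension of the data.

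The proofs let the filters coalesce at the unit impulse. In this limit, each layer supplies one base-$d$ digit of the exponent of a leading term. Coalescing points and leading terms are standard tools in polynomial interpolation; see, e.g., [6]. The growth argument in Proposition 3.9 is in the spirit of the linear analogues of sumset estimates [13]. Algebraic geometry has also been applied to polynomial networks, both fully connected [9] and convolutional [8]. Those works study the functions obtained as the weights vary, whereas we need the span of the features of one network. The number $d^{s-1}$ also occurs in [7], as a bound on the number of $d$th powers needed to represent a general form in $s$ variables.

Section 2 reduces the capacity of polynomial feature extractors to dimension counts on algebraic cones. Section 3 carries out these counts for scattering networks, beginning with sparse signals. Appendix A proves a transversality lemma.

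**Notation.** Signals are elements of $\mathbb C^M$ indexed by $\mathbb Z/M\mathbb Z$. Products and powers of signals are pointwise, $*$ is cyclic convolution, and $\hat f$ is the unnormalized discrete Fourier transform. Let $R=\mathbb C[x_0,\dots,x_{M-1}]$, where $x_k(f)=f(k)$, and let $R_m$ be the space of forms of degree $m$. For a subspace $W\subseteq R$, we write $W|_A$ for the space of restrictions to $A$, and $\Re W=\{\Re F:F\in W\}$. Dimensions are complex unless indicated otherwise.

A *cone* is the common zero set of a family of forms. For an irreducible cone $X\neq\{0\}$, we denote by $r(X)=\dim X-1$ and $\deg X$ the dimension and degree of its projectivization, and by $h_X(m)=\dim R_m|_X$ its Hilbert function. The symbol $\asymp$ means equality up to positive factors bounded above and below independently of $N$.

## 2 Separation capacity of polynomial maps on rectifiable sets

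Fix an integer $d\geq2$. Let $E\subseteq\mathbb C^M$ be countably $\mathcal H^s$-rectifiable, with $s\geq1$ and $\mathcal H^s(E)>0$, where $\mathcal H^s$ is Hausdorff measure. Thus $E$ is measurable and, up to a null set, lies in countably many Lipschitz images of $\mathbb R^s$. In particular, $\mathcal H^s$ is $\sigma$-finite on $E$.

**Definition 2.1** (Separation capacity [1, 3]). For $\Phi:E\to\mathbb C^{M'}$, the capacity $\mathcal{SC}^s(\Phi)$ is the largest $k$ such that, on almost every $k$-tuple in $E$, the functions $\Re\langle\Phi(\cdot),w\rangle$ realize at least half of the $2^k$ strict sign patterns. It is zero if no such $k$ exists.

We use the following result of [3], stated in [1, Eq. (2.2)]. For measurable $\Phi$,
$$\mathcal{SC}^s(\Phi)=2\min_A\dim_{\mathbb R}\operatorname{span}_{\mathbb R}\Phi(A),$$
where $A$ ranges over the measurable subsets of $E$ of positive measure. If the components of $\Phi$ span a space $W\subseteq R$, this reads
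$$\mathcal{SC}^s(\Phi)=2\min_A\dim_{\mathbb R}\Re W|_A=:\mathcal{SC}^s(W).\tag{2.1}$$

The next lemma is an algebraic counterpart of the decomposition by linear spans in [3].

**Lemma 2.2** (Algebraic components). *There are at most countably many irreducible cones $X_i\neq\{0\}$ and disjoint measurable sets $E_i\subseteq E\cap X_i$ of positive measure with the following properties. The $E_i$ cover $E$ up to a null set, and every cone properly contained in $X_i$ meets $E_i$ in a null set.*

*Proof.* Let $A\subseteq E$ have positive measure. By the descending chain condition, there is a minimal cone $X$ with $\mathcal H^s(A\cap X)>0$. It is nonzero and irreducible, and its proper subcones meet $A$ in null sets. Now take a maximal disjoint family of sets of the form $A\cap X$. It is countable by $\sigma$-finiteness, and its complement in $E$ is null by maximality. ∎

If a piece of one such decomposition meets a piece of another in positive measure, their cones coincide. The set of cones $X_i$ is therefore determined by $E$. We call them the *algebraic components* of $E$, and define
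$$r=\min_i r(X_i),\qquad C_N(E)=\mathcal{SC}^s(R_1+R_d+\dots+R_{d^N}).\tag{2.2}$$
We have $r\geq1$ unless $E$ meets a complex line through the origin in positive measure. In particular, $r\geq1$ whenever $s\geq3$.

**Lemma 2.3** (Capacity and Hilbert functions). *Let $W=W_0+\dots+W_N$ with subspaces $W_n\subseteq R_{d^n}$, and let $c_i$ be the capacity of $W$ on $E_i$. Then $\mathcal{SC}^s(W)=\min_ic_i$, and*
$$2\dim W_N|_{X_i}\leq c_i\leq4\sum_{n=0}^N\dim W_n|_{X_i},\tag{2.3}$$
$$c_i\geq C_N(E)-4\sum_{n=0}^N\bigl(h_{X_i}(d^n)-\dim W_n|_{X_i}\bigr).\tag{2.4}$$

*Proof.* Every subset of $E$ of positive measure meets some $E_i$ in positive measure. This gives the first assertion.

Let $A\subseteq E_i$ have positive measure. By Lemma 2.2, a form vanishing on $A$ vanishes on $X_i$, so $\dim W_n|_A=\dim W_n|_{X_i}$. Moreover,
$$\dim W|_A\leq\dim_{\mathbb R}\Re W|_A\leq2\dim W|_A,$$
where the first inequality holds because the complex span of $\Re W$ contains $W$. This proves (2.3).

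Finally, adjoining $h_{X_i}(d^n)-\dim W_n|_{X_i}$ suitable forms to $W_n$ yields all of $R_{d^n}|_{X_i}$. Each adjoined form raises $\dim_{\mathbb R}\Re W|_A$ by at most two, which proves (2.4). ∎

Every irreducible cone $X\neq\{0\}$ satisfies
$$\binom{m+r(X)}{r(X)}\leq h_X(m)\leq\deg X\cdot\binom{m+r(X)}{r(X)},\qquad m\geq1.\tag{2.5}$$
The lower bound holds because $r(X)+1$ of the coordinates are algebraically independent on $X$. The upper bound is Chardin's theorem [4]. Combining (2.3) and (2.5) gives
$$C_N(E)\asymp d^{rN}\qquad\text{if }r\geq1.\tag{2.6}$$

## 3 Application: Maximal separation capacity of scattering networks

### 3.1 Scattering networks and their feature spaces

We use the networks of [1, Section 3.1]. A frame is generated by an output filter $\chi$ and propagating filters $g_1,\dots,g_L$. Put $U[\lambda]f=(f*g_\lambda)^d$. The network of depth $N$ is
$$\Phi_N(f)=\bigl((U[\lambda_n]\cdots U[\lambda_1]f)*\chi\bigr)_{0\leq n\leq N,\ \lambda_1,\dots,\lambda_n\in\{1,\dots,L\}}.$$
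For $F\in R$, let $(T_gF)(f)=F(f*g)$ and $(\sigma F)(f)=F(f^d)$. Define
$$V_0=R_1,\qquad V_{n+1}=\sum_{\lambda=1}^LT_{g_\lambda}\sigma V_n\subseteq R_{d^{n+1}}.\tag{3.1}$$
The outputs of layer $n$ span a subspace of $V_n$. If $\hat\chi$ has no zeros, they span $V_n$, and the frame condition holds automatically. Since $\dim V_n\leq ML^n$, every frame satisfies
$$\mathcal{SC}^s(\Phi_N)\leq\min\Bigl\{C_N(E),\ 4M\sum_{n=0}^NL^n\Bigr\}.\tag{3.2}$$

A statement holds for *generic* frames if it holds for all $(\chi,g_1,\dots,g_L)$ outside a countable union of proper algebraic sets. It then holds for almost all complex filters and for almost all real filters. It also holds almost surely for the Parseval frames whose Fourier coefficients have modulus $(L+1)^{-1/2}$ and independent uniform phases. Indeed, in each case the zero set of a nonzero polynomial is null.

For a cone $X$, the number $\dim V_n|_X$ is the rank of a matrix whose entries are polynomials in the filters. It cannot decrease when filters are added. Hence *a lower bound on $\dim V_n|_X$ for one choice of at most $L$ filters holds for generic frames with $L$ filters*. Countably many such bounds hold simultaneously, even if different choices were used to establish them.

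**Coalescing filters.** Let $R'=\mathbb C[x_1,\dots,x_{M-1}]$. For $t\in\mathbb C^{M-1}$, define the filter $g(t)$ by
$$(f*g(t))(k)=f(k)+\sum_{j=1}^{M-1}t_jf(k+j).$$
Expanding in powers of $t$ defines operators $\Delta_{x^a}$ on each $R_m$, indexed by the monomials of $R'$:
$$T_{g(t)}=\sum_at^a\Delta_{x^a}.$$
For a linear form $u=\sum_jy_jx_j\in R'$, put $\Delta_u=\sum_jy_j\Delta_{x_j}$.

For a nonzero form $F$, let $\operatorname{in}(F)\in R'$ be the homogeneous part of highest degree of $F(1,x_1,\dots,x_{M-1})$. Clearly $\operatorname{in}(\sigma F)=\sigma\operatorname{in}(F)$.

**Lemma 3.1.** *Let $0\neq F\in R_m$, and let $p\in R'$ be a monomial or a nonzero linear form. If $\deg(p\operatorname{in}(F))\leq m$, then $\operatorname{in}(\Delta_pF)$ is a nonzero scalar multiple of $p\operatorname{in}(F)$.*

*Proof.* The operator $T_{g(t)}$ maps a monomial $x_0^l\prod_{k\geq1}x_k^{\gamma_k}$ to
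$$\Bigl(x_0+\sum_jt_jx_j\Bigr)^l\prod_{k\geq1}\Bigl(x_k+\sum_jt_jx_{k+j}\Bigr)^{\gamma_k}.$$
If $|a|\leq l$, the coefficient of $t^a$ is divisible by $x_0^{l-|a|}$. Modulo $x_0^{l-|a|+1}$, only the terms that take every $t_j$ from the first factor survive.

Now set $l=m-\deg\operatorname{in}(F)$, so that $F\equiv x_0^l\operatorname{in}(F)$ modulo $x_0^{l+1}$. For $|a|\leq l$, we obtain
$$\Delta_{x^a}F\equiv\frac{l!}{a!\,(l-|a|)!}\,x_0^{l-|a|}x^a\operatorname{in}(F)\pmod{x_0^{l-|a|+1}}.$$
This settles the monomial case. The constant is the same for all $a$ with $|a|=1$, so the case of a linear form follows. ∎

**Definition 3.2** (Digits and words). A *digit set* $\mathcal D\subset R'$ consists of a finite nonempty set of monomials that is closed under taking divisors, together with at most one further nonzero linear form. An *$n$-word* is a product
$$w=p_0\,\sigma(p_1)\cdots\sigma^{n-1}(p_{n-1})\,\sigma^n(v)\quad\text{of degree at most }d^n,$$
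where $p_i\in\mathcal D$ and $v\in\{1,x_1,\dots,x_{M-1}\}$.

Let $X$ be an irreducible cone with ideal $I(X)$ and $x_0|_X\neq0$. Put $\bar R_X=R/(I(X)+(x_0))$, which is a graded quotient of $R'$. As $x_0$ is not a zero divisor modulo $I(X)$,
$$h_X(m)=\sum_{k=0}^m\dim(\bar R_X)_k.\tag{3.3}$$

**Proposition 3.3.** *Let $X$ be as above, and let $\mathcal D$ be a digit set with $|\mathcal D|\leq L$. For generic frames and every $n$, the number $\dim V_n|_X$ is at least the dimension of the span of the $n$-words in $\bar R_X$.*

*Proof.* For $\epsilon\neq0$, take the filter $g(\epsilon a)$ for each $x^a\in\mathcal D$. If there is a further digit $u=\sum_jy_jx_j$, take $g(\epsilon y)$ as well. The operators
$$\Delta^\epsilon_{x^a}=\frac1{a!\,\epsilon^{|a|}}\sum_{b\leq a}(-1)^{|a-b|}\binom abT_{g(\epsilon b)},\qquad\Delta^\epsilon_u=\frac{T_{g(\epsilon y)}-T_{g(0)}}\epsilon$$
involve only these filters. The sum $\sum_{b\leq a}(-1)^{|a-b|}\binom abb^c$ vanishes unless $c\geq a$ coordinatewise, and equals $a!$ for $c=a$. Thus, on each $R_m$, the operator $\Delta_p^\epsilon$ is a polynomial in $\epsilon$ whose value at zero is $\Delta_p$.

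Given an $n$-word $w$, let $\tilde v=x_0$ if $v=1$, and $\tilde v=v$ otherwise. By (3.1),
$$F_w^\epsilon=\Delta^\epsilon_{p_0}\sigma\,\Delta^\epsilon_{p_1}\sigma\cdots\Delta^\epsilon_{p_{n-1}}\sigma\,\tilde v\in V_n\qquad\text{for }\epsilon\neq0.$$
Since $\deg w\leq d^n$, each tail $p_i\sigma(p_{i+1})\cdots\sigma^{n-i}(v)$ has degree at most $d^{n-i}$. Lemma 3.1 therefore applies at every step. It shows that $\operatorname{in}(F_w^0)$ is a nonzero multiple of $w$.

Choose $n$-words that are linearly independent in $\bar R_X$. Suppose the corresponding $F_w^0$ satisfy a nontrivial linear relation modulo $I(X)$. Let $k$ be the largest degree of a word occurring in it. Divide the relation by $x_0^{d^n-k}$ and reduce modulo $x_0$. This gives a nontrivial relation in $\bar R_X$ among the chosen words of degree $k$, a contradiction.

Hence the $F_w^0|_X$ are independent, and so are the $F_w^\epsilon|_X$ for small $\epsilon$. The bound holds for one choice of filters, and therefore generically. ∎

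**Dimension of a layer.** The spaces $V_n$ are invariant under cyclic shifts of the variables. In the next two proofs, we may therefore shift $X$ so that $x_0|_X\neq0$.

**Lemma 3.4.** *Let $X$ be an irreducible cone with $r(X)\geq k\geq1$, and put $\ell=\min\{L,d^k\}$. For generic frames and every $n$,*
$$\dim V_n|_X\geq\ell^{\,n-\lceil\log_dk\rceil}.$$

*Proof.* The set $X\cap\{x_0=0\}$ has dimension $r(X)$, so some $k$ variables are algebraically independent in $\bar R_X$. Order the $d^k$ monomials in these variables with all exponents below $d$ by increasing degree. The first $\ell$ form a digit set.

Put $j=n-\lceil\log_dk\rceil$. If $j\leq0$, the word $1$ suffices. Otherwise, the products $p_0\sigma(p_1)\cdots\sigma^{j-1}(p_{j-1})$ have degree at most $k(d^j-1)\leq d^n$, so they are $n$-words. By uniqueness of base-$d$ expansions, they are $\ell^j$ distinct monomials in the chosen variables. Apply Proposition 3.3. ∎

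For an irreducible cone $X\neq\{0\}$, define
$$m_X=\max\{m\in\mathbb N_0:d^{m/(d-1)}\leq h_X(m)\},\qquad L(X)=\min\{d^{h_X(1)-1},\,h_X(m_X)\}.$$
The maximum exists because $h_X$ grows polynomially. Note that $h_X(1)$ is the dimension of the linear span of $X$.

**Lemma 3.5.** *If $L\geq L(X)$, then generic frames satisfy $V_n|_X=R_{d^n}|_X$ for every $n$.*

*Proof.* Let $B$ be the set of standard monomials of $\bar R_X$ for a monomial order on $R'$. It is a basis of $\bar R_X$ and is closed under taking divisors. By (3.3), it has $h_X(m)$ elements of degree at most $m$. Let $\mathcal D$ consist of the elements of $B$ with all exponents below $d$.

Take $x^\gamma\in B$ with $|\gamma|\leq d^n$. Write $\gamma=\sum_{i<n}d^ia_i+d^nc$, with the entries of each $a_i$ in $\{0,\dots,d-1\}$. Then $|c|\leq1$. Also $a_i\leq\gamma$, so $x^{a_i}\in\mathcal D$. Thus $x^\gamma$ is an $n$-word. By Proposition 3.3, it remains to show that $|\mathcal D|\leq L(X)$.

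Exactly $h_X(1)-1$ variables belong to $B$, and no other variable divides an element of $B$. Hence $|\mathcal D|\leq d^{h_X(1)-1}$.

Next, let $x^a\in\mathcal D$. All its divisors belong to $B$. By convexity, $d^{t/(d-1)}\leq1+t$ on $[0,d-1]$, so
$$d^{|a|/(d-1)}\leq\prod_j(1+a_j)\leq h_X(|a|).$$
Thus $|a|\leq m_X$, and $|\mathcal D|\leq h_X(m_X)$. ∎

### 3.2 Sparse signals

Let $\{\xi_k\}$ be a finite or countable frame for $\mathbb C^M$ in which any $s$ elements are linearly independent. For $|S|=s$, put $E_S=\operatorname{span}_{\mathbb C}\{\xi_k:k\in S\}$. The set $E=\bigcup_SE_S$ of $s$-sparse signals is countably $\mathcal H^{2s}$-rectifiable.

**Exact value of $\mathcal{SC}^{2s}(\Phi_N)$.** On this set, the contributions of the layers add up, so Lemma 3.5 gives a closed formula.

**Theorem 3.6.** *On the set of $s$-sparse signals, every frame satisfies*
$$\mathcal{SC}^{2s}(\Phi_N)\leq C_N(E)=4\sum_{n=0}^N\binom{s-1+d^n}{s-1}.\tag{3.4}$$

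*(a) If $L\geq d^{s-1}$, generic frames give equality for all $N$.*

*(b) If $L<d^{s-1}$, then $\mathcal{SC}^{2s}(\Phi_N)/C_N(E)\to0$ as $N\to\infty$, uniformly over all frames with $L$ propagating filters.*

*Proof.* Every subset of $E$ of positive measure meets some $E_S$ in a set $A$ of positive measure. Let $F=\sum_nF_n$ with $F_n\in R_{d^n}$, and suppose that $\Re F=0$ on $A$. The real polynomial $\Re F$ then vanishes on $E_S$. The holomorphic function $F|_{E_S}$ is therefore constant, and equal to $F(0)=0$. The degrees $d^n$ are distinct, so every $F_n$ vanishes on $E_S$.

By (2.1), any subspaces $W_n\subseteq R_{d^n}$ consequently satisfy
$$\mathcal{SC}^{2s}(W_0+\dots+W_N)=4\min_S\sum_{n=0}^N\dim W_n|_{E_S}.\tag{3.5}$$
Together with (3.2), this gives (3.4). Since $L(E_S)\leq d^{s-1}$, part (a) follows from Lemma 3.5. For (b), compare the bound $4M(N+1)L^N$ from (3.2) with $C_N(E)\geq4d^{(s-1)N}/(s-1)!$. ∎

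The first-layer lower bound in [1, Theorem 3.5] is at most $2\binom{s-1+d}{d}$, and it decreases as a restricted isometry constant $\delta<1$ grows. The hypothesis $\delta<1$ implies that the monomial coefficient vectors of the first-layer map are linearly independent on each $E_S$. The components of that map then span $R_d|_{E_S}$. By (3.5), its capacity is exactly $4\binom{s-1+d}{d}$, whatever the value of $\delta<1$.

**Remark 3.7** (Explicit filters). Suppose that, for each $S$, the samples $f(0),\dots,f(s-1)$ determine $f\in E_S$. This holds for the Fourier basis, for example. Let $\chi$ be the unit impulse, and take the $d^{s-1}$ filters
$$(f*g_a)(k)=f(k)+\epsilon\sum_{j=1}^{s-1}a_jf(k+j),\qquad a\in\{0,\dots,d-1\}^{s-1}.$$
Here $\bar R_{E_S}=\mathbb C[x_1,\dots,x_{s-1}]$. For each $S$ and $n$, the proofs above give a determinant that is polynomial in $\epsilon$, nonzero at $\epsilon=0$, and whose nonvanishing at $\epsilon\neq0$ implies $V_n|_{E_S}=R_{d^n}|_{E_S}$. This frame therefore attains (3.4) at all depths for all but countably many $\epsilon$. If the dictionary has algebraic entries, every transcendental $\epsilon$ works.

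### 3.3 Rectifiable sets

For a nonlinear cone, $h_X(m)$ is asymptotic to $\deg X\cdot m^{r(X)}/r(X)!$. Lemma 3.4 reaches this order with $d^{r(X)}$ filters, but misses the factor $\deg X$. Under the following condition, one more filter recovers that factor, however large it is.

**Definition 3.8** (Transversal cone). Let $X$ be an irreducible cone with $r=r(X)\geq1$ and $x_0|_X\neq0$. We call $X$ *transversal* if, for almost every $z\in\mathbb C^r$, it contains $\deg X$ signals $f$ with
$$(f(0),f(1),\dots,f(r))=(0,z)$$
whose $m$th powers are pairwise distinct for every $m\geq1$.

Lemma A.1 shows that $g*X$ is transversal for every irreducible cone $X$ with $r(X)\geq1$ and almost every filter $g$.

**Lower bound on $\dim V_n|_X$.** The error term below must be uniform in $X$, because a dataset can have infinitely many algebraic components.

**Proposition 3.9.** *For integers $r,\kappa\geq1$, there is a sequence $\varepsilon_n\to0$, depending only on $d,r,\kappa$, with the following property. Let $X$ be an irreducible cone with $r(X)=r$ and $\deg X\geq\kappa$. Suppose that $L\geq2d^r+2$, or that $X$ is transversal and $L\geq d^r+1$. Then generic frames satisfy*
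$$\dim V_n|_X\geq(\kappa-\varepsilon_n)\binom{d^n+r}{r}\qquad\text{for all }n.$$

*Proof.* In Steps 1–4, we assume that $X$ is transversal.

*Step 1: The additional digit.* Put $D=\deg X$. Choose a countable dense set of points $z$ as in Definition 3.8. By avoiding countably many hyperplanes, choose a nonzero linear form $u\in R'$ such that, for each $j\geq0$, the polynomial $u_j=\sigma^ju$ takes distinct values on the $D$ signals over each chosen $z$.

Suppose that $\sum_{i<D}P_i(x_1,\dots,x_r)u_j^i=0$ in $\bar R_X$. Evaluating at these signals gives a Vandermonde system. Hence every $P_i$ vanishes on a dense set, and is zero. It follows that
$$1,u_j,\dots,u_j^{D-1}\quad\text{are linearly independent over }k_0\text{ in }\mathcal A,\tag{3.6}$$
where
$$k_j=\mathbb C(x_1^{d^j},\dots,x_r^{d^j}),\qquad\mathcal A=\bar R_X\otimes_{\mathbb C[x_1,\dots,x_r]}k_0.$$
Let $\mathcal D_0$ be the set of monomials in $x_1,\dots,x_r$ with all exponents below $d$. We use the digit set $\mathcal D=\mathcal D_0\cup\{u\}$, which has at most $d^r+1$ elements.

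*Step 2: Normalized dimensions.* The set $\sigma^j\mathcal D_0$ is a basis of $k_j$ over $k_{j+1}$. For a finite-dimensional $k_j$-space $Z$, the number
$$\nu(Z)=d^{-rj}\dim_{k_j}Z$$
is therefore unchanged when $Z$ is regarded as a $k_{j+1}$-space.

Let $Q_j$ be the set of products $p_0\sigma(p_1)\cdots\sigma^{j-1}(p_{j-1})$ with $p_i\in\mathcal D$, where $Q_0=\{1\}$. Let $Z_j\subseteq\mathcal A$ be its span over $k_j$, and put $\nu_j=\nu(Z_j)$. Then $Z_0=k_0$ and
$$Z_{j+1}=Z_j+u_j\operatorname{span}_{k_{j+1}}Q_j.$$
Consequently, $Z_j+u_jZ_j\subseteq\sum_{p\in\mathcal D_0}\sigma^j(p)Z_{j+1}$. Each of these $d^r$ summands contains $Z_j=\sigma^j(p)Z_j$ with normalized codimension $\nu_{j+1}-\nu_j$. Thus
$$\nu\bigl((Z_j+u_jZ_j)/Z_j\bigr)\leq d^r(\nu_{j+1}-\nu_j).\tag{3.7}$$

*Step 3: Growth.* Fix $j$, and define $k_0$-spaces by $Y_0=k_0$ and $Y_{i+1}=Y_i+u_{j+i}Y_i$. If $Y_{i+1}=Y_i$, then $Y_i$ contains all powers of $u_{j+i}$, so its dimension is at least $D$ by (3.6). Otherwise the dimension increases. Hence $\nu(Y_\kappa)\geq\kappa$.

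Put $\beta_i=\nu((Y_i+Z_{j+i})/Z_{j+i})$, so that $\beta_0=0$. The space
$$(Y_i+Z_{j+i})+u_{j+i}(Y_i+Z_{j+i})$$
contains $Y_{i+1}$. It also contains $Z_{j+i}+u_{j+i}Z_{j+i}$, with normalized codimension at most $2\beta_i$. Using (3.7) and $Z_{j+i}\subseteq Z_{j+i+1}$, we get
$$\beta_{i+1}\leq2\beta_i+d^r(\nu_{j+i+1}-\nu_{j+i}).$$
With $c=2^\kappa d^r$, this yields
$$\kappa-\nu_{j+\kappa}\leq\beta_\kappa\leq c(\nu_{j+\kappa}-\nu_j).$$
Rearranging gives $\kappa-\nu_{j+\kappa}\leq\frac c{c+1}(\kappa-\nu_j)$. Therefore
$$\nu_j\geq\kappa-\kappa\Bigl(\frac c{c+1}\Bigr)^{\lfloor j/\kappa\rfloor}.\tag{3.8}$$

*Step 4: Counting words.* Set $j=\lfloor n/2\rfloor$. Choose $\nu_jd^{rj}$ elements of $Q_j$ that are independent over $k_j$. Each has degree at most $r(d^j-1)$. Multiply them by the $\binom{d^{n-j}}r$ monomials
$$\sigma^j(x_1^{\gamma_1}\cdots x_r^{\gamma_r}),\qquad|\gamma|\leq d^{n-j}-r.$$
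The products have degree at most $d^n$, and expanding $\gamma$ in base $d$ shows that they are $n$-words. They are independent over $\mathbb C$ in $\mathcal A$, hence in $\bar R_X$. Proposition 3.3 gives
$$\dim V_n|_X\geq\nu_j\,d^{rj}\binom{d^{n-j}}r.$$
Since $d^{rj}\binom{d^{n-j}}r\big/\binom{d^n+r}r\to1$, the transversal case follows from (3.8).

*Step 5: Arbitrary cones.* By Lemma A.1, there is a filter $g$, with $\hat g$ nowhere zero, such that $g*X$ is transversal. This cone has the same dimension and degree as $X$. Choose $d^r+1$ filters $g_\lambda$ whose spaces $V_n'$ satisfy the bound on $g*X$.

Now use the $2d^r+2$ filters $g_\lambda$ and $g*g_\lambda$. Taking the latter in the first layer and the former in all other layers shows that $V_n\supseteq T_gV_n'$. As $\dim(T_gV_n')|_X=\dim V_n'|_{g*X}$, the bound holds on $X$ for this choice, and hence generically. ∎

**Maximal value of $\mathcal{SC}^s(\Phi_N)$.** We now combine the three estimates for $\dim V_n|_X$ with the results of Section 2.

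**Theorem 3.10.** *Let $E\subseteq\mathbb C^M$ be countably $\mathcal H^s$-rectifiable with positive measure and algebraic components $X_i$. Let $r$ and $C_N(E)$ be as in (2.2). For every $N$, the maximum of $\mathcal{SC}^s(\Phi_N)$ over all frames equals $C_N(E)$. Moreover, generic frames with $L$ propagating filters have the following properties.*

*(a) If $r\geq1$ and $L\geq2$, then*
$$\mathcal{SC}^s(\Phi_N)\asymp\min\{L,d^r\}^N.$$

*(b) If $r\geq1$ and $L\geq2d^r+2$, then*
$$\lim_{N\to\infty}\frac{\mathcal{SC}^s(\Phi_N)}{C_N(E)}=1.$$
*If all $X_i$ with $r(X_i)=r$ are transversal, then $L\geq d^r+1$ suffices.*

*(c) If $L\geq\max_iL(X_i)$, and in particular if $L\geq d^{M-1}$, then $\mathcal{SC}^s(\Phi_N)=C_N(E)$ for all $N$.*

*Proof.* There are only countably many components, so the generic estimates hold on all of them simultaneously. We apply Lemma 2.3 with $W_n=V_n$.

(a) Lemma 3.4 and (2.3) give
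$$\mathcal{SC}^s(\Phi_N)\geq2\min\{L,d^r\}^{N-\lceil\log_dr\rceil}.$$
The matching upper bound follows from (3.2) and (2.6).

(b) By (2.6), there is an integer $\kappa$ with $C_N(E)\leq\kappa\binom{d^N+r}r$ for all $N$. Let $\varepsilon_n\to0$ dominate the sequences of Proposition 3.9 for the parameters $1,\dots,\kappa$. Each component falls into one of three cases.

If $r(X_i)>r$, then Lemma 3.4 and (2.3) give, for $N\geq\lceil\log_d(r+1)\rceil$,
$$c_i\geq2(d^r+1)^{N-\lceil\log_d(r+1)\rceil}.$$
If $r(X_i)=r$ and $\deg X_i\geq\kappa$, then Proposition 3.9 and (2.3) give
$$c_i\geq2(\kappa-\varepsilon_N)\binom{d^N+r}r.$$
In both cases, $c_i\geq C_N(E)$ from a depth onward that does not depend on $i$.

If $r(X_i)=r$ and $\deg X_i<\kappa$, apply Proposition 3.9 with parameter $\deg X_i$. By (2.4) and (2.5),
$$c_i\geq C_N(E)-4\sum_{n=0}^N\varepsilon_n\binom{d^n+r}r=C_N(E)-o(d^{rN}),$$
again uniformly in $i$. Taking the minimum over $i$, and using (2.6) and (3.2), proves (b).

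(c) Combine Lemma 3.5 with (2.4) and (3.2). This also shows that $C_N(E)$ is the maximum over all frames. ∎

**Remark 3.11** (Sharpness). If $L<d^r$, the ratio in (b) tends to zero for every frame, by (3.2) and (2.6). Nor does $L=d^r$ suffice in general. For $1\leq r\leq M-2$, take for $E$ an irreducible cone with $r(E)=r$ and degree $D>4Mr!$, and let $s=2r+2$. By Lemma A.1, we may choose it transversal. Then
$$C_N(E)\geq2h_E(d^N)\sim2Dd^{rN}/r!,$$
whereas every frame with $d^r$ propagating filters has capacity at most $8Md^{rN}$. Thus $d^r+1$ is the exact threshold for the class of datasets with transversal components. We do not know whether it suffices without transversality. Below this threshold, part (a) determines the order of growth but not the constant.

For the polynomial model of [1], the number of filters in (c) can be bounded independently of the ambient dimension.

**Corollary 3.12.** *Suppose that, up to a null set, $E$ is a countable disjoint union of sets $\psi_j(K_j)$. Here $K_j\subset\mathbb R^s$ is compact with positive measure, and $\psi_j$ is a polynomial map of degree $n_j\leq q$ that is bi-Lipschitz on $K_j$, with $q\in\mathbb N$. If*
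$$L\geq\bigl(e\,d\,q\,(5+2\log_2q)\bigr)^s,$$
*then generic frames attain $C_N(E)$ for all $N$. If, in addition, the polynomials $F\circ\psi_j$ with $F\in R_d$ comprise all polynomials of degree at most $n_jd$, for every $j$, then*
$$C_N(E)=2\min_j\binom{s+n_jd^N}{s},\qquad N\geq1.\tag{3.9}$$

*Proof.* A form $F$ that vanishes on a subset of $\psi_j(K_j)$ of positive measure satisfies $F\circ\psi_j=0$. The algebraic components are therefore the smallest cones containing the sets $\psi_j(K_j)$. Each such cone $X$ satisfies
$$h_X(m)\leq\binom{s+qm}s\leq(edq\theta)^s\qquad\text{whenever }\theta\geq1\text{ and }m\leq(d-1)s\theta.$$
If $m_X=(d-1)s\theta$ with $\theta\geq1$, the definition of $m_X$ gives $2^{\theta-1}\leq d^{\theta-1}\leq eq\theta$. This fails at $\theta_0=5+2\log_2q$, since $\theta_0\leq5q$ and $16>5e$. It also fails for larger $\theta$, since $2^\theta/\theta$ increases there. Hence $m_X\leq(d-1)s\theta_0$ and $L(X)\leq(edq\theta_0)^s$. Theorem 3.10(c) applies.

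Under the additional hypothesis, taking products shows that $R_{d^N}\circ\psi_j$ is the space of all complex polynomials of degree at most $n_jd^N$. It contains the spaces of the earlier layers. Its real parts on $\mathbb R^s$ are all real polynomials of degree at most $n_jd^N$. Now (2.1) gives (3.9). ∎

The lower bound in [1, Theorem 3.8] is zero unless this additional hypothesis holds, because the hypothesis says that the matrices $T_{\widehat\psi_j}$ of that theorem have full column rank. When it holds, that bound is at most the value of (3.9) at $N=1$.

These results yield a design criterion in terms of the number of filters. For $s$-sparse signals, $d^{s-1}$ generic filters maximize the capacity at every depth. For a rectifiable set with $r\geq1$, $2d^r+2$ generic filters do so asymptotically. The criterion concerns separability only and gives no bound on the classification margin.

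## Appendix A. Transversality after filtering

We use Kleiman's theorem [10] in the following form. Let a connected complex algebraic group act transitively on a variety $O$, and let $Z,Z'\subseteq O$ be locally closed and irreducible. For $g$ in a dense Zariski-open set, $gZ\cap Z'$ is empty or has dimension $\dim Z+\dim Z'-\dim O$. If $Z$ and $Z'$ are smooth, the intersection is transverse.

**Lemma A.1.** *If $X$ is an irreducible cone with $r=r(X)\geq1$, then $g*X$ is transversal for almost every $g\in\mathbb C^M$.*

*Proof.* Let $\Omega$ be the union of the spectral supports of the signals in $X$, and let $b=|\Omega|$. For $\Omega'\subseteq\Omega$, let $Y_{\Omega'}$ be the space of signals with spectral support in $\Omega'$. The signals with spectral support exactly $\Omega$ form a group $G\cong(\mathbb C^\times)^b$ under convolution. By irreducibility, $X\cap G$ is dense in $X$.

Only $\hat g|_\Omega$ matters, so we may take $g\in G$. Clearly $x_0|_{g*X}\neq0$ for almost every $g$. Write $\theta_\omega=e^{2\pi i\omega/M}$ and $e_\omega(k)=\theta_\omega^k$.

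*Step 1: The number of signals.* Let $P(f)=(f(0),\dots,f(r))$, and let $\Pi_z=P^{-1}(\mathbb C\cdot(0,z))$ for $z\neq0$. By the Vandermonde determinant, $P$ has rank $\min\{|\Omega'|,r+1\}$ on $Y_{\Omega'}$.

If $1\leq|\Omega'|\leq r$, then $P(Y_{\Omega'})$ meets $\{0\}\times\mathbb C^r$ in a proper subspace, since $e_\omega(0)=1$. Thus $\Pi_z\cap Y_{\Omega'}=\{0\}$ for almost every $z$. If $|\Omega'|\geq r+1$, then $\Pi_z$ and $\ker P$ meet $Y_{\Omega'}$ in codimension $r$ and $r+1$, respectively.

Fix such a $z$, and apply Kleiman's theorem on each of the finitely many $G$-orbits in $\mathbb PY_\Omega$. The singular locus of $\mathbb PX$, and the part of $\mathbb PX$ outside the open orbit, have dimension less than $r$. Hence, for almost every $g$, the variety $\mathbb P(g*X)$ misses $\mathbb P\ker P$ and meets $\mathbb P\Pi_z$ only at smooth points in the open orbit, transversally. By Bézout's theorem, there are $\deg X$ intersection points.

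After rescaling, we conclude that for almost every $(g,z)$ there are exactly $\deg X$ signals $p\in g*X$ with $P(p)=(0,z)$, and all lie in $G$. This finishes the proof if $X=Y_\Omega$, which has degree one. From now on, $b\geq r+2$.

*Step 2: Coincidence of powers.* Suppose two of these signals, $p\neq p'$, have the same $m$th power. Then $p'=\zeta p$ for a vector $\zeta$ of roots of unity with
$$\zeta(1)=\dots=\zeta(r)=1.\tag{A.1}$$
There are only countably many such vectors. Put $H=\{p\in Y_\Omega:p(0)=0\}$, and let $p^{-1}$ denote the inverse in $G$. Consider the constructible set
$$I_\zeta=\{(f,p)\in(X\cap G)\times(H\cap G):\ \zeta p\in G,\ \ p^{-1}*(\zeta p)*f\in X\}.$$
Every pair $(g,z)$ with such a coincidence lies in the image of $I_\zeta$ under
$$(f,p)\mapsto\bigl(p*f^{-1},(p(1),\dots,p(r))\bigr).$$
Both $X\times H$ and $G\times\mathbb C^r$ are irreducible of dimension $b+r$. If $I_\zeta$ is not Zariski dense in $X\times H$, its image is therefore null. By Fubini's theorem, it suffices to prove that density of $I_\zeta$ forces $\zeta p=p$ for all $p\in H$.

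*Step 3: A permutation of frequencies.* Suppose $I_\zeta$ is dense. Then multiplication by $\zeta$ is a unitary automorphism of $H$. Moreover, $p^{-1}*(\zeta p)$ stabilizes $X$ whenever $p,\zeta p\in H\cap G$.

The stabilizer of $X$ in $G$ is closed, contains the scalars, and acts freely on $X\cap G$. Its dimension is thus at most $r+1$. The characters of $G$ that are trivial on it form a lattice $\Gamma\subset\mathbb Z^\Omega$ of rank at least $b-r-1\geq1$. Each $\gamma\in\Gamma$ has coordinate sum zero and satisfies
$$\prod_\omega\widehat{\zeta p}(\omega)^{\gamma_\omega}=\prod_\omega\hat p(\omega)^{\gamma_\omega}$$
as an identity of rational functions on $H$.

The space $H$ is defined in $Y_\Omega$ by $\sum_\omega\hat p(\omega)=0$. As $b\geq3$, the linear forms $\hat p(\omega)$ are nonzero and pairwise nonproportional on $H$, and so are the forms $\widehat{\zeta p}(\omega)$. Let $\Sigma$ be the union of the supports of the elements of $\Gamma$. Unique factorization gives a permutation $\tau$ of $\Sigma$ such that, for $\omega\in\Sigma$, the form $\widehat{\zeta p}(\tau\omega)$ is proportional to $\hat p(\omega)$, and $\gamma_{\tau\omega}=\gamma_\omega$ for all $\gamma\in\Gamma$. The elements of $\Gamma$ are thus constant on cycles and have sum zero. Hence $\tau$ has at least $b-r\geq2$ cycles.

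Put $v_\omega=e_\omega-b^{-1}\sum_{\eta\in\Omega}e_\eta\in H$. Then $\hat p(\omega)=\langle p,v_\omega\rangle$ on $H$, so unitarity gives $\zeta v_\omega=c_\omega v_{\tau\omega}$ for scalars $c_\omega$. The inner products $\langle v_\omega,v_\eta\rangle=M(\delta_{\omega\eta}-1/b)$ are all nonzero. Therefore $c_\omega\overline{c_\eta}=1$ for all $\omega,\eta\in\Sigma$, and there is a single constant $c$ with
$$\zeta v_\omega=c\,v_{\tau\omega},\qquad\omega\in\Sigma.\tag{A.2}$$

*Step 4: The multiplier is trivial.* Suppose $\tau$ has no fixed point. Then $b\geq|\Sigma|\geq2(b-r)\geq4$, so $r\geq2$. Subtract (A.2) for distinct $\omega,\eta\in\Sigma$, and evaluate at $k=1,2$. By (A.1),
$$\theta_\omega^k-\theta_\eta^k=c(\theta_{\tau\omega}^k-\theta_{\tau\eta}^k),\qquad k=1,2.$$
Dividing gives $\theta_\omega+\theta_\eta=\theta_{\tau\omega}+\theta_{\tau\eta}$ for all distinct $\omega,\eta\in\Sigma$. As $|\Sigma|\geq3$, this forces $\theta_\omega=\theta_{\tau\omega}$, a contradiction.

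Thus $\zeta v_\omega=cv_\omega$ for some $\omega$, and $\zeta(k)=c$ wherever $v_\omega(k)\neq0$. If $v_\omega(k)=0$, the unimodular number $\theta_\omega^k$ is the average of the numbers $\theta_\eta^k$, $\eta\in\Omega$. These are then all equal, so every $p\in H$ vanishes at $k$. They are not all equal for $k=1$, so $c=\zeta(1)=1$. Hence $\zeta p=p$ on $H$. ∎
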